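# Conditional Lower Bounds for Controlling Singular Values of Tensorized Convolutional Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The singular values of a convolutional layer govern its Lipschitz constant, but they are expensive to compute. Senderovich et al. (2022) reduced this computation to a small core for kernels in Tucker-2 form, and left the canonical and tensor-ring decompositions open. We show that, under standard complexity hypotheses, no comparable reduction exists once the $c$ channels are split into modes that pair input with output indices, as is common in network compression.

Under the Strong Exponential Time Hypothesis, for every $\eta>0$, approximating the norm of a sum of **two** Kronecker products of three or more factors to a small enough constant relative error is impossible in time $c^{1-\eta}$. This nearly matches power iteration. For an average of **three** orthogonal Kronecker products with $\operatorname{polylog}c$ parameters, an absolute constant error is NP-hard. Under the Exponential Time Hypothesis, the time needed for a factor $c^{\varepsilon}$ at rank $r\ge3$ is $r^{\Theta(1/\varepsilon)}$, up to polynomial factors. All bounds are worst-case and let the mode size grow.

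## 1 Introduction

Bounding the singular values of convolutional layers is a standard way to stabilize training and certify robustness. Whether one clips these values, normalizes the layer, or only verifies a bound, the first quantity of interest is the largest singular value.

Compression can make this quantity cheap. Senderovich et al. (2022) write a kernel as a $1\times1$ convolution, a core convolution with $r$ channels, and another $1\times1$ convolution. After the outer factors are orthogonalized, the layer and its core have the same nonzero singular values. For a fixed image size, the cost is thus polynomial in the number of stored parameters. The authors remark that they do not know an analogue for the canonical and tensor-ring decompositions.

If the channel indices are left whole, an analogue follows by regrouping factors (Sec. 3.2). Much stronger compression comes from *tensorizing* the channels. One writes $c=q^m$ and builds the kernel from Kronecker products of $q\times q$ matrices (Garipov et al., 2016; Obukhov et al., 2020; Hameed et al., 2022). The norm of one Kronecker product is the product of the norms of its factors, so one might expect a few products to be easy as well. We prove that the difficulty starts at two. Our contributions are the following.

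1. Under the Strong Exponential Time Hypothesis (SETH), for all $m\ge3$ and $\eta>0$, some constant relative accuracy is unattainable in time $O(c^{1-\eta})$ at rank two (Theorem 1). The layer has $O(c^{2/m})$ parameters, and power iteration takes $O(c^{1+1/m}\log c)$ operations.
2. We construct averages of three orthogonal Kronecker products, with $\operatorname{polylog}c$ parameters, whose norm is NP-hard to approximate within an absolute constant (Theorem 2).
3. Under the Exponential Time Hypothesis (ETH), the $r^{O(1/\varepsilon)}$ cost of obtaining a factor $c^\varepsilon$ from Schatten norms is optimal for $r\ge3$, up to a constant in the exponent (Theorem 3). Under the same hypothesis we determine the polynomial-time approximation threshold at every fixed tensor-train rank $r\ge2$ (Corollary 1).

Sec. 2 reviews earlier work. Sec. 3 defines the layers and treats rank two. Sec. 4 applies the same tools to layers with many modes, and Sec. 5 discusses limitations. Proofs are in the Appendix.

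## 2 Related Work

### 2.1 Singular Values of Convolutions

Sedghi et al. (2019) reduce a periodic convolution to one channel matrix per frequency. Senderovich et al. (2022) extend this to strides and combine it with Tucker-2 compression. For the largest singular value alone, one can use power iteration (Gouk et al., 2021), Schatten norms (Delattre et al., 2023), or tensor norms of the kernel (Grishina et al., 2024). The NP-hardness result of Virmaux and Scaman (2018) concerns networks with nonlinearities. Our bounds concern a single linear layer.

### 2.2 Hardness in Tensor Formats

Kliesch et al. (2014) show that testing positivity of a tensor-train matrix is NP-hard. The hardness of one-dimensional Hamiltonians (Aharonov et al., 2009) implies that the norm is hard at some constant tensor-train rank, with relative error inverse polynomial in $\log c$. Kronecker powers enlarge this error, but they multiply $\log c$ by a polynomial factor. That route therefore gives no bound of the form $c^{\Omega(1)}$ at constant accuracy, and it does not give constant canonical rank. Meyer et al. (2025) prove exponential lower bounds for algorithms that access a matrix through Kronecker-structured queries. In our setting, the algorithm sees all the factors and may use them freely.

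### 2.3 Origins of the Techniques

We use distributed verification (Abboud et al., 2017; Rubinstein, 2018) through a protocol of Karthik et al. (2019). In matrix terms, that protocol already gives the time bound of Theorem 1 for diagonal factors and a rank that grows with $c$. The new step is to bring the rank down to two while keeping both the exponent and a constant gap.

Applying an expander to several tensor factors at once is the idea behind the entanglement test of Aharonov et al. (2014). Our rank reduction is a resolvent argument in the spirit of perturbation gadgets (Kempe et al., 2006). Theorem 2 uses Legendre-symbol fingerprints (Alon et al., 1992), and its combination of a code with a group action resembles the construction of Alon et al. (2001).

## 3 Method-independent Lower Bounds

### 3.1 Tensorized Convolutional Layers

Let a layer have $c=q^m$ input and output channels, and let $\mathcal K_{\mathbf z}\in\mathbb R^{c\times c}$ be its kernel at filter position $\mathbf z$. A *canonical* representation of rank $r$ is

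$$\mathcal K_{\mathbf z}=\sum_{\alpha=1}^r\phi_\alpha(\mathbf z)\,A_{1\alpha}\otimes\dots\otimes A_{m\alpha},\qquad A_{i\alpha}\in\mathbb R^{q\times q}.\tag{1}$$

A *tensor-train* (TT) representation of rank $r$ is

$$\mathcal K_{\mathbf z}=\sum_{\alpha_0,\dots,\alpha_{m-1}=1}^r\phi_{\alpha_0}(\mathbf z)\,G_1(\alpha_0,\alpha_1)\otimes\dots\otimes G_m(\alpha_{m-1},1),\tag{2}$$

with $q\times q$ blocks $G_i(\cdot,\cdot)$. A *tensor ring* has one more summation index, which closes the chain. At equal rank, (1) is a special case of (2), and (2) is a special case of a ring. Conversely, a ring of rank $r$ is a train of rank $r^2$. Lower bounds for (1) hence apply to all three formats.

From now on the filter is $1\times1$. We identify the layer with its channel matrix $A$, whose spectral norm $\|A\|$ is the Lipschitz constant. The lower bounds extend to other filter sizes and strides by placing $A$ at one filter position and zeros elsewhere. The layer is then $A\otimes J$, where $J$ selects distinct pixels and has norm one.

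An *$F$-approximation* is a number in $[\|A\|,F\|A\|]$. Logarithms are in base two. We use ETH and SETH through the following consequences of sparsification (Impagliazzo et al., 2001).

- **ETH.** For some $s_0>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{s_0M})$.
- **SETH.** For every $\lambda<1$ there is $C$ such that satisfiability of CNF formulas with $N$ variables and at most $CN$ clauses cannot be decided in time $O(2^{\lambda N})$.

Our reductions are deterministic, so the randomized versions of the hypotheses exclude randomized algorithms.

### 3.2 Upper Bounds

Suppose first that the input and output channels are two separate, unsplit modes. In a canonical decomposition, the input index then enters only through a $c\times r$ matrix. In a ring, it enters through a core that unfolds to a $c\times r^2$ matrix. The same holds for the output index. These kernels therefore have Tucker-2 ranks at most $r$ and $r^2$, respectively, and Lemma 1 and Theorem 1 of Senderovich et al. (2022) apply.

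For tensorized layers, the benchmarks are two standard methods.

**Proposition 1.** *Let $A$ be given in TT form with rank $r$, and let $\delta,\varepsilon\in(0,1]$.*

*(a) Power iteration gives a $(1+\delta)$-approximation with high probability in $O(\delta^{-1}mr^2c^{1+1/m}\log c)$ operations.*

*(b) A $c^\varepsilon$-approximation can be computed in $O(\varepsilon^{-1}mq^3r^{1/\varepsilon+3})$ operations.*

*Proof.* Given in Sec. C.1.

### 3.3 Layers of Rank Two

Think of the $m$ modes as players, each holding part of an assignment to a formula. With a shared random string, they could check the assignment using short messages. Summing over all random strings, however, makes the rank grow. We instead store a separate string in every mode and let a few group generators move all the strings at once. The first lemma turns this into a spectral gap.

For an odd prime $p$, put

$$G=\mathrm{SL}_2(\mathbb F_p),\qquad u=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad w=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

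When a group acts on a finite set $\Omega$ from the right, write $(Q_g\psi)(\omega)=\psi(\omega g)$. These are permutation matrices, and $Q_gQ_{g'}=Q_{gg'}$.

**Lemma 1.** *There is an absolute constant $\kappa>0$ with the following property. Let $G$ act freely on $\Omega$, and let $\mathcal B\subseteq\Omega$ contain at least a quarter of every orbit. Let $\Pi$ be the coordinate projector onto $\mathcal B$. For $\psi\in\mathbb R^\Omega$, let $\psi^\perp$ be its component orthogonal to the vectors that are constant on orbits. Then*

$$\kappa\|\psi^\perp\|^2\le\|Q_u\psi-\psi\|^2+\|Q_w\psi-\psi\|^2,\qquad \|\psi\|\le2\|\Pi\psi\|+3\|\psi^\perp\|.\tag{3}$$

*Proof.* Given in Sec. A.1.

Lemma 1 leads to hard instances of large but constant rank. The next lemma packs any fixed number of terms into two, by storing them in the odd powers of a single Kronecker product.

**Lemma 2.** *Fix $m$, positive numbers $b_1,\dots,b_R$, and $0<\Delta\le\theta$. There exist $\delta>0$, rational diagonal $R\times R$ matrices $\Lambda_j$, and rational symmetric $R^2\times R^2$ matrices $P_i$ with the following property. For any symmetric orthogonal matrices $M_{ij}$ of a common order, put*

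$$A=\sum_{j=1}^Rb_j\bigotimes_{i=1}^mM_{ij},\qquad H=\bigotimes_{i=1}^m\Big(\bigoplus_{j=1}^R\Lambda_j\otimes M_{ij}\Big)+\bigotimes_{i=1}^m(P_i\otimes I).$$

*If $\lambda_{\max}(A)\ge\theta$, then $\|H\|\ge1$. If $\lambda_{\max}(A)\le\theta-\Delta$, then $\|H\|\le1-\delta$.*

*Proof.* Given in Sec. A.2.

The gap $\delta$ does not depend on the order of the $M_{ij}$, and each mode grows only by a constant factor. Together, the two lemmas give our first main result.

**Theorem 1.** *Assume SETH. For every $m\ge3$ and $\eta>0$ there is $\delta>0$ such that no algorithm running in time $O(c^{1-\eta})$ computes a $(1+\delta)$-approximation of*

$$\|A_1\otimes\dots\otimes A_m+B_1\otimes\dots\otimes B_m\|.$$

*This holds for symmetric $q\times q$ factors with entries in a fixed finite set of rationals. For every constant $F>1$, the same time bound holds for $F$-approximation at some constant canonical rank $r(m,\eta,F)$.*

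*Proof.* Given in Secs. A.3 and A.4.

At rank two, the best exponent of $c$ valid for all constant accuracies thus lies between $1$ and $1+1/m$ under randomized SETH. In particular, one cannot efficiently extract a small core that preserves even the largest singular value.

## 4 Application to Layers with Many Modes

In Theorem 1, the accuracy depends on $m$ and $\eta$. A third term allows an absolute gap with an unbounded number of modes.

### 4.1 An Explicit Construction with Orthogonal Terms

Let $\chi$ be the Legendre symbol modulo $p$, and let $e_1=(1,0)^\top$. Alg. 1 converts a formula into a layer. A *form* is a homogeneous polynomial in two variables.

---

**Algorithm 1.** A layer of rank three from a 3-CNF formula with $M\ge2$ clauses.

1. Put $h=\lceil\log M\rceil$. Split the clauses into $m=\lceil M/h\rceil$ groups of at most $h$ clauses.
2. Let $X_i$ list the assignments to the variables of group $i$ that satisfy this group. Repeat entries so that $|X_i|=8^h$. (Sec. B.1 treats empty lists.)
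3. For each variable, and each two consecutive groups among those containing it, create the condition that these groups agree on it. Number the conditions $e=1,\dots,E$, where $E\le3M$.
4. For $x\in X_i$, let $y_{ie}(x)\in\{0,1\}$ be the value of the variable of condition $e$ if group $i$ takes part in $e$, and $0$ otherwise.
5. Put $D=6M(3M+1)$ and find a prime $p\in[4D^2,8D^2]$. For each $e$, find an irreducible form $f_e$ of degree $2e$ over $\mathbb F_p$.
6. Index mode $i$ by $X_i\times G$, with $G$ acting by right multiplication. Let $Z_i$ be diagonal with entries
$$Z_i(x,s)=\prod_{e}\chi\big(f_e(se_1)\big)^{y_{ie}(x)}.$$
7. With $\bar u=u^{(p+1)/2}$, return $U_i=Z_iQ_{\bar u}$ and $V_i=Q_w$.

---

Nothing forces different modes to hold the same group element. The distinct degrees in step 5 make this unnecessary. A linear substitution preserves the degree of an irreducible form, so a violated condition leaves a factor that no other mode can cancel.

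**Theorem 2.** *There are absolute constants $\delta_0,C_0>0$ such that Alg. 1 runs in polynomial time and returns signed permutation matrices of order $q\le M^{C_0}$, with $2^M\le c\le2^{C_0M}$. The matrix*

$$A=\tfrac13\big(I+U_1\otimes\dots\otimes U_m+V_1\otimes\dots\otimes V_m\big)\tag{4}$$

*has eigenvalue $1$ and norm $1$ if the formula is satisfiable. Otherwise, $\|A\|\le1-\delta_0$.*

*Hence $(1+\delta_0)$-approximation is NP-hard, and under ETH it needs time $c^{\Omega(1)}$, for layers with $\operatorname{polylog}c$ parameters.*

*Proof.* Given in Sec. B.1.

Diagonal factors could not give this result unless P = NP. For diagonal factors with entries in $[-1,1]$, one can sweep over the modes and keep the attainable vectors of $r$ partial products, rounded to a grid of step $\delta/(rm)$. At fixed rank, this finds the norm to additive error $\delta$ in polynomial time.

### 4.2 The Trade-off between Rank and Accuracy

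Taking powers of (4) increases the gap and the rank without adding channels. This matches Proposition 1(b).

**Theorem 3.** *Assume ETH. There is $\gamma>0$ such that no algorithm computes a $c^\varepsilon$-approximation for canonical rank at most $r$ in time $r^{\gamma/\varepsilon}\operatorname{poly}(m,q)$. This holds for signed permutation factors, in each of two regimes:*

*(a) $r\ge3$ is any fixed integer and $\varepsilon$ is part of the input;*

*(b) $\varepsilon\in(0,\gamma]$ is any fixed number and $r$ is part of the input.*

*Proof.* Given in Sec. B.2.

The dependence $r^{\Theta(1/\varepsilon)}$ is therefore the right one in all three formats. We can also locate the limit of polynomial time. Write $S=mq^2r^2$ for the size of a TT representation.

**Corollary 1.** *Fix a TT rank $r\ge2$. For every constant $a>0$, a $c^{a/\log S}$-approximation is computable in polynomial time. Under ETH, no polynomial-time algorithm attains $c^{a(S)/\log S}$ with $a(S)\to0$.*

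*Proof.* Given in Sec. C.2.

### 4.3 Parameterized Layers

One may try to avoid computing norms by using layers that are 1-Lipschitz by construction. Call a *parameterization* a polynomial-time map from bit strings to rational TT representations of matrices of norm at most one. Say that it *covers* a family of layers if every member, as a matrix, is the image of a string of length polynomial in the size of that member's representation.

**Corollary 2.** *Let $0<\eta<1$. Unless NP = coNP, no parameterization covers all rational layers of TT rank at most three with $\|A\|\le2^{-(\log c)^{1-\eta}}$.*

*Proof.* Given in Sec. C.3.

For some larger constant rank, this corollary could also be derived from Aharonov et al. (2009).

## 5 Conclusion

The reduction to a small core extends to canonical and tensor-ring kernels with unsplit channels. For tensorized channels it fails at rank two under SETH. Power iteration is then nearly optimal for accurate estimates, and under ETH, Schatten norms have the optimal exponent for coarse ones, up to a constant.

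These results are conditional and worst-case, and they do not show that trained layers are hard. We have not optimized the gaps, and the one in Theorem 1 is very small. The mode size grows in all constructions, although only polylogarithmically in Theorem 2. We leave open tight bounds at a fixed mode size, and whether an absolute constant error is NP-hard at canonical rank two.

**Societal Impact.** This work is theoretical. It indicates that a format chosen only for storage savings may offer little help in certifying robustness.

# Appendix

## A Layers of Rank Two

### A.1 Proof of Lemma 1

We use the following consequence of Selberg's theorem (Lubotzky, 1994, Sec. 4.4). There is $\kappa>0$ such that, for every prime $p$ and every $f:\mathrm{SL}_2(\mathbb F_p)\to\mathbb R$ with mean zero,

$$\sum_s\big(f(su)-f(s)\big)^2+\sum_s\big(f(sw)-f(s)\big)^2\ge\kappa\sum_sf(s)^2.$$

Each orbit is a copy of $G$ on which $\psi^\perp$ has mean zero. The vector $\psi_0=\psi-\psi^\perp$ is fixed by $Q_u$ and $Q_w$. Summing over the orbits gives the first inequality.

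Since $\psi_0$ is constant on orbits, $\|\Pi\psi_0\|^2\ge\|\psi_0\|^2/4$. Hence

$$\|\psi\|\le2\|\Pi\psi_0\|+\|\psi^\perp\|\le2\|\Pi\psi\|+3\|\psi^\perp\|.\qquad\square$$

### A.2 Proof of Lemma 2

We first use real constants and round them at the end.

**Prescribing the odd powers.** Let $\rho\in(0,1/2]$, to be fixed below. For each $j$, define $\omega_{j1},\dots,\omega_{jR}$ by

$$\sum_{\alpha=1}^R\omega_{j\alpha}(\alpha/R)^{2l-1}=\begin{cases}b_j^{1/m}\rho^{2(R-j)},&l=j,\\0,&l\ne j,\end{cases}\qquad l=1,\dots,R.\tag{5}$$

The system matrix is a Vandermonde matrix in the distinct nodes $(\alpha/R)^2$ times an invertible diagonal matrix. So a unique solution exists, and $\sum_{j,\alpha}|\omega_{j\alpha}|\le C_1$ for some $C_1$ independent of $\rho$. Put

$$v_{j\alpha}=|\omega_{j\alpha}|^{1/2},\qquad d_{j\alpha}=\rho\operatorname{sign}(\omega_{j\alpha})\,\alpha/R,\qquad T_i=\bigoplus_{j,\alpha}d_{j\alpha}M_{ij},\qquad W_i=v\otimes I,$$

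where $v$ is a column vector of length $R^2$. For $t\ge0$, consider

$$\mu_{i,t}=W_i^\top T_i^tW_i=\sum_{j,\alpha}|\omega_{j\alpha}|\,d_{j\alpha}^t\,M_{ij}^t.$$

Since $M_{ij}^2=I$, these matrices have three properties:

- For even $t$, $\mu_{i,t}$ is a nonnegative multiple of $I$ that does not depend on the $M_{ij}$.
- For $t=2l-1$ with $l\le R$, (5) gives $\mu_{i,t}=\rho^{2R-1}b_l^{1/m}M_{il}$.
- For all $t$, $\|\mu_{i,t}\|\le C_1\rho^t$.

Let $T=\bigotimes_iT_i$, $W=\bigotimes_iW_i$ and $\tau=\rho^{m(2R-1)}$. The matrix $T$ is symmetric with $\|T\|\le1/2$, so

$$W^\top(I-T)^{-1}W=\sum_{t\ge0}\bigotimes_i\mu_{i,t}=\nu I+\tau A+\mathcal E.\tag{6}$$

Here $\nu\ge0$ collects the even terms and does not depend on the $M_{ij}$. The remainder collects the odd terms with $t\ge2R+1$, so

$$\|\mathcal E\|\le\sum_{t\ge2R+1}C_1^m\rho^{mt}\le2C_1^m\rho^{2m}\tau.$$

Fix $\rho$ so that $\|\mathcal E\|\le\tau\Delta/4$.

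**Passing to the norm.** Define

$$\beta=\frac1{\nu+\tau(\theta-\Delta/4)},\qquad\delta_1=\frac{\beta\tau\Delta}2\in(0,1),\qquad H_0=T+\beta WW^\top.$$

Since $WW^\top=\bigotimes_i(vv^\top\otimes I)$, the matrix $H_0$ has the required shape. With $Y=(I-T)^{-1/2}W$, we have

$$I-H_0=(I-T)^{1/2}\,(I-\beta YY^\top)\,(I-T)^{1/2}.\tag{7}$$

The matrix $YY^\top$ has the same largest eigenvalue as $Y^\top Y$, which is the matrix in (6).

If $\lambda_{\max}(A)\ge\theta$, this eigenvalue is at least $1/\beta$. By (7), $I-H_0$ is not positive definite, so $\|H_0\|\ge1$.

If $\lambda_{\max}(A)\le\theta-\Delta$, the eigenvalue is at most $\nu+\tau(\theta-3\Delta/4)=(1-\delta_1)/\beta$. Then (7) gives $I-H_0\succeq\delta_1(I-T)\succeq(\delta_1/2)I$. Also $H_0\succeq T\succeq-I/2$. Thus $\|H_0\|\le1-\delta_1/2$.

**Rounding.** Multiply $H_0$ by $1+\delta_1/4$, spreading this scalar equally over the modes. The two bounds become at least $1+\delta_1/4$ and at most $1-\delta_1/4$. Since $\|M_{ij}\|=1$, the matrix depends continuously on the finitely many entries of $\Lambda_j$ and $P_i$, uniformly in the $M_{ij}$ and their order. Replace these entries by rationals, preserving symmetry, so that the matrix moves by at most $\delta_1/8$ in norm. The lemma holds with $\delta=\delta_1/8$. $\square$

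### A.3 From Formulas to Two Kronecker Products

We use the following result on set disjointness.

**Protocol** (Karthik et al., 2019, Theorem 6.1 of the arXiv version). *For all positive integers $m$ and $\alpha$ there is a constant $\ell$ such that the following protocol exists for every $M$. Each of $m$ players holds a subset of $\{1,\dots,M\}$. A referee receives at most $M/\alpha$ bits of advice. Everyone sees a uniform random string from a set $\Sigma$ of size $\operatorname{poly}(M)$. Each player sends $\ell$ bits to the referee, who accepts or rejects, and all computations take time $\operatorname{poly}(M)$. If the sets have empty common intersection, some advice is accepted for every random string. Otherwise, every advice is rejected for at least half of the strings.*

**Lemma 3.** *Fix $m\ge2$, $C\ge1$ and $\xi>0$. There are $\delta>0$ and an algorithm that does the following for all large $N$. Given a CNF formula with $N$ variables and $M\le CN$ clauses, it outputs in time $q^2\operatorname{poly}(N)$ symmetric matrices $A_i,B_i$ of order $q$, where*

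$$2^{N/m}\le q\le2^{(1/m+\xi)N}.$$

*They have $O(1)$ nonzero entries per row, taken from a fixed finite set of rationals. The matrix $H=\bigotimes_iA_i+\bigotimes_iB_i$ has norm at least $1$ if the formula is satisfiable, and at most $1-\delta$ otherwise.*

*Proof.* Split the variables into $m$ blocks of size at most $\lceil N/m\rceil$. For an assignment $x_i$ to block $i$, player $i$ holds the set of clauses that $x_i$ does not satisfy. The combined assignment satisfies the formula exactly when these sets have empty common intersection. Take the protocol with $\alpha=\lceil2C/\xi\rceil$, and let $\mathcal A$ be its set of advice strings.

Choose an odd prime $p\ge|\Sigma|$ with $p\le\operatorname{poly}(N)$. Distribute the $p+1$ lines through the origin of $\mathbb F_p^2$ as evenly as possible among the strings of $\Sigma$. For $v\ne0$, let $\sigma(v)$ be the string assigned to the line through $v$. For uniform $v\ne0$, every string has probability at least $1/(2|\Sigma|)$.

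**Indices and labels.** Let $\Gamma\supset G$ be the group of $2\times2$ matrices over $\mathbb F_p$ with determinant $\pm1$. Index every mode by

$$\mathcal Y=\{0,1\}^{\lceil N/m\rceil}\times\mathcal A\times\Gamma,\qquad|\mathcal Y|\le2^{(1/m+\xi/2)N}\operatorname{poly}(N).$$

The group $\Gamma$ acts freely on $\Omega=\mathcal Y^m$ by multiplying all the group components on the right.

Give the index $(x,a,s)$ of mode $i$ a *label* with three parts, where $v=se_1$:

1. the message of player $i$ on assignment $x$ and random string $\sigma(v)$;
2. the parities of $v_1$, $v_2$ and $v_1+v_2$, each represented in $\{0,\dots,p-1\}$;
3. the referee's decision table on all $2^{m\ell}$ message tuples, for advice $a$ and string $\sigma(v)$.

Labels have constant length. Let $\mathcal B$ consist of the tuples in which the second parts are not all equal, or the table of mode 1 rejects the $m$ messages. Let $\Pi$ project onto $\mathcal B$.

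**A matrix of constant rank.** The matrices $\iota_0=\operatorname{diag}(1,-1)$, $\iota_1=\iota_0u$ and $\iota_2=\iota_0w$ are involutions in $\Gamma$. Put

$$A=Q_{\iota_0}+Q_{\iota_1}+Q_{\iota_2}-\Pi.$$

Each $Q_{\iota_j}$ is a Kronecker product of symmetric permutation matrices. Membership in $\mathcal B$ is a fixed Boolean function of the label bits. Its expansion in parity functions writes $\Pi$ as a linear combination of a constant number of Kronecker products of diagonal $\pm1$ matrices. Drop the zero coefficients and move the signs into the first mode. Then $A$ has the form required by Lemma 2, with $R$ and $b_j$ depending only on $m$ and $\ell$.

**Satisfiable formulas.** Take a satisfying assignment $(x_1,\dots,x_m)$ and advice $a$ that is always accepted. The set of tuples $\big((x_i,a,s)\big)_{i=1}^m$ with $s\in\Gamma$ is $\Gamma$-invariant and disjoint from $\mathcal B$. Its indicator is an eigenvector of $A$ with eigenvalue $3$.

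**Unsatisfiable formulas.** We check that $\mathcal B$ contains a quarter of each $G$-orbit. On an orbit, the assignments and advice strings are fixed, and $s_i=t_ig$ for fixed $t_i\in\Gamma$. For uniform $g\in G$, the vector $v=ge_1$ is uniform among nonzero vectors, and mode $i$ computes its label from $t_iv$.

Suppose that all the $t_i$ are proportional. Then all modes use the same string $\sigma(t_1v)$. At least half of the strings are rejected, so the tuple lies in $\mathcal B$ with probability at least $1/4$.

Suppose instead that $t_it_{i'}^{-1}$ is not scalar for some $i,i'$. The rows $(1,0)$, $(0,1)$ and $(1,1)$ cannot all be left eigenvectors of this matrix. For one of them, say $L$, the rows $Lt_i$ and $Lt_{i'}$ are therefore linearly independent. The pair $(Lt_iv,Lt_{i'}v)$ is then uniform among nonzero pairs, and its two parities differ with probability

$$\frac{2\cdot\frac{p+1}2\cdot\frac{p-1}2}{p^2-1}=\frac12.$$

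So Lemma 1 applies. For a unit vector $\psi$, define $\zeta\ge0$ by

$$\zeta^2=3-\psi^\top A\psi=\frac12\sum_{j=0}^2\|Q_{\iota_j}\psi-\psi\|^2+\|\Pi\psi\|^2.$$

Since $u=\iota_0\iota_1$, we have

$$\|Q_u\psi-\psi\|\le\|Q_{\iota_0}\psi-\psi\|+\|Q_{\iota_1}\psi-\psi\|\le2\zeta,$$

and likewise for $w=\iota_0\iota_2$. By (3), $1\le(2+3\sqrt{8/\kappa})\zeta$. Hence $\lambda_{\max}(A)\le3-\Delta$ with $\Delta=(2+3\sqrt{8/\kappa})^{-2}$.

**Rank two.** Apply Lemma 2 with $\theta=3$. The mode size is $q=R^2|\mathcal Y|$, which satisfies the stated bounds for large $N$. All the $M_{ij}$ are signed permutation matrices whose entries are computable in time $\operatorname{poly}(N)$. This gives the claims about sparsity, entries and running time. $\square$

### A.4 Proof of Theorem 1

We may assume $\eta\le1/4$. Take $C$ from SETH for $\lambda=1-\eta/2$, and apply Lemma 3 with $\xi=\eta/(2m)$. Since $(1+\delta)(1-\delta)<1$, a $(1+\delta)$-approximation of $\|H\|$ decides satisfiability.

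For $m\ge3$, the construction takes time $2^{3N/4}\operatorname{poly}(N)=O(2^{\lambda N})$. Moreover,

$$c^{1-\eta}\le2^{(1+\eta/2)(1-\eta)N}\le2^{\lambda N}.$$

An algorithm running in time $O(c^{1-\eta})$ would thus contradict SETH.

For a factor $F$, choose a constant $t$ with $F(1-\delta)^t<1$. Since $H$ is symmetric, $\|H^t\|=\|H\|^t$. Expanding $H^t$ gives $2^t$ Kronecker products. By sparsity, their factors can be computed within the same time bound. $\square$

## B Layers with Many Modes

### B.1 Proof of Theorem 2

We use two facts about finite fields.

- An irreducible polynomial of degree $d$ over $\mathbb F_p$ can be found deterministically in time $\operatorname{poly}(d,p)$ (Shoup, 1990).
- If $f\in\mathbb F_p[z]$ has degree at most $D$ and is not a constant times a square, then $|\sum_z\chi(f(z))|\le(D-1)\sqrt p$. This is Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.41).

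**Size.** The forms $f_e$ are obtained by homogenizing irreducible polynomials. We have $p=O(M^4)$ and $q=8^hp(p^2-1)=O(M^{15})$, so the algorithm runs in polynomial time. Since $M/h\le m\le2M/h$, we get $2^M\le q^m\le2^{O(M)}$.

If some group has no satisfying assignment, the formula is unsatisfiable. In that case we return $U_1=-I$ and identity matrices of order $q$ elsewhere, so that $A=I/3$. Assume from now on that no list is empty.

**Structure.** An irreducible form of degree at least two does not vanish at nonzero points of $\mathbb F_p^2$. Thus $Z_i$ has diagonal entries $\pm1$.

Let $G$ act simultaneously on all components of $\Omega=\prod_i(X_i\times G)$. This action is free. Put $Z=\bigotimes_iZ_i$, $U=\bigotimes_iU_i$ and $V=\bigotimes_iV_i$. Since $\bar ue_1=e_1$, the matrices $Z$ and $Q_{\bar u}$ commute. Also $\bar u^2=u$. Therefore

$$U=ZQ_{\bar u},\qquad U^2=Q_u,\qquad V=Q_w.\tag{8}$$

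On the orbit $\{((x_i,t_ig))_i:g\in G\}$, the diagonal entry of $Z$ equals $\chi(\Phi(ge_1))$, where

$$\Phi(v)=\prod_i\prod_ef_e(t_iv)^{y_{ie}(x_i)}.$$

Each condition involves two groups, so $\Phi$ is a form of even degree at most $\sum_e4e\le D$.

**Satisfiable formulas.** Let the $x_i$ be the restrictions of a satisfying assignment, and take all $t_i=I$. Each $f_e$ occurs in $\Phi$ zero times or twice, so $Z=1$ on this orbit. The indicator of the orbit is fixed by $U$ and $V$, hence by $A$. As an average of orthogonal matrices, $A$ has norm at most one. So $\|A\|=1$.

**Unsatisfiable formulas.** On every orbit, the assignments $x_i$ violate some condition $e$. For each $e'$ and $i$, the form $f_{e'}(t_iv)$ is irreducible of degree $2e'$. Substituting $v=(z,1)^\top$ gives an irreducible polynomial of the same degree. Thus $\Phi(z,1)$ has exactly one irreducible factor of degree $2e$, counted with multiplicity. It is not a constant times a square.

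Since $\Phi$ has even degree, $\chi(\Phi(v))$ depends only on the line through $v$. The line through $ge_1$ is uniform among the $p+1$ lines. By Weil's bound, the mean of $Z$ over the orbit has absolute value at most

$$\frac{(D-1)\sqrt p+1}{p+1}\le\frac D{\sqrt p}\le\frac12.$$

So $\mathcal B=\{Z=-1\}$ contains at least a quarter of every orbit, and Lemma 1 applies.

Let $\psi$ be a unit vector, and put $\zeta^2=\|U\psi-\psi\|^2+\|V\psi-\psi\|^2$ with $\zeta\ge0$. By (8), $\|Q_u\psi-\psi\|\le2\|U\psi-\psi\|$. The first inequality of (3) gives $\|\psi^\perp\|\le2\zeta/\sqrt\kappa$. Since $Q_{\bar u}$ fixes $\psi-\psi^\perp$,

$$2\|\Pi\psi\|=\|Z\psi-\psi\|\le\|Z(\psi-Q_{\bar u}\psi)\|+\|U\psi-\psi\|\le2\|\psi^\perp\|+\zeta.$$

The second inequality of (3) now yields

$$1\le\zeta+5\|\psi^\perp\|\le(1+10/\sqrt\kappa)\,\zeta.$$

Finally, $\psi$, $U\psi$ and $V\psi$ are unit vectors, so

$$9\|A\psi\|^2=9-\|U\psi-\psi\|^2-\|V\psi-\psi\|^2-\|U\psi-V\psi\|^2\le9-\zeta^2.$$

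Thus $\|A\|\le1-\delta_0$ for any positive $\delta_0\le\frac1{18}(1+10/\sqrt\kappa)^{-2}$. We take $\delta_0$ and $C_0$ rational.

A $(1+\delta_0)$-approximation separates the two cases, which proves NP-hardness. An algorithm running in time $O(c^{s_0/C_0})$ would contradict ETH. $\square$

### B.2 Proof of Theorem 3

Let $A$ be as in Theorem 2. The matrix $(3A)^t$ is a sum of $3^t$ Kronecker products of signed permutation matrices, with the same $m$, $q$ and $c$. Its norm is $3^t$ if the formula is satisfiable. Otherwise, its norm is at most $3^t(1-\delta_0)^t<3^t2^{-\delta_0t}$. Since $c\le2^{C_0M}$, a $c^\varepsilon$-approximation decides satisfiability whenever

$$\varepsilon C_0M\le\delta_0t.\tag{9}$$

Choose $\gamma>0$ with $9^{\gamma C_0/\delta_0}<2^{s_0}$.

In regime (a), take $t=\lfloor\log_3r\rfloor\ge1$ and $\varepsilon=\delta_0t/(C_0M)$. Then $3^t\le r\le9^t$.

In regime (b), take $t=\lceil\varepsilon C_0M/\delta_0\rceil$ and $r=3^t$. For large $M$, we have $t\le2\varepsilon C_0M/\delta_0$. Writing down the instance takes time $r\operatorname{poly}(M)\le r^{\gamma/\varepsilon}\operatorname{poly}(M)$.

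In both regimes, (9) holds and $r^{\gamma/\varepsilon}\le9^{\gamma C_0M/\delta_0}$. Since $m$ and $q$ are polynomial in $M$, the supposed algorithm would decide satisfiability in time $O(2^{s_0M})$, contradicting ETH. $\square$

## C Remaining Proofs

### C.1 Proof of Proposition 1

(a) Applying the cores one at a time multiplies a vector by $A$ or $A^\top$ in $O(mr^2qc)$ operations. From a random start, $O(\delta^{-1}\log c)$ power iterations estimate the largest eigenvalue of $A^\top A$ to relative error $\delta/2$ with high probability (Kuczyński and Woźniakowski, 1992). Take the square root and multiply by $1+\delta$.

(b) Let $t=\lceil1/(2\varepsilon)\rceil$. Then

$$\|A\|\le\big(\operatorname{tr}(A^\top A)^t\big)^{1/(2t)}\le c^{\varepsilon}\|A\|.$$

The trace is a contraction of $2t$ copies of the train. Sweep over the modes while keeping a tensor with $2t$ rank indices. Within a mode, absorb the $2t$ cores one at a time, leaving two channel indices open until the end. Each core costs $O(r^{2t+1}q^3)$ operations. There are $2tm$ cores, and $2t+1\le1/\varepsilon+3$. For rational input, all intermediate numbers have bit length polynomial in $t$ and the input length. $\square$

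### C.2 Proof of Corollary 1

For the upper bound, apply Proposition 1(b) with $\varepsilon=\min\{1,a/\log S\}$.

For the lower bound, suppose that an algorithm attains $c^{a(S)/\log S}$ in time $O(S^K)$ on entries of bounded length, where $K\ge1$. Pad a 3-CNF formula with $M$ clauses to $N=3M$ variables. Fix $m\ge2$ with $m>18K/s_0$, and apply Lemma 3 with $C=1$ and $\xi=1/m$. Then $q\le2^{6M/m}$.

Concatenating $q$ copies of the train for $H$ represents $H^{\otimes q}$ with TT rank two. This layer has size $S=mq^3r^2$ and $c'=q^{mq}$ channels. Its norm is at least $1$ if the formula is satisfiable, and at most $(1-\delta)^q$ otherwise. For large $M$,

$$(c')^{a(S)/\log S}\le2^{mq\,a(S)}<(1-\delta)^{-q}.$$

The algorithm therefore decides satisfiability in total time $2^{18KM/m}\operatorname{poly}(M)$, contradicting ETH. $\square$

### C.3 Proof of Corollary 2

Let $A$ be as in Theorem 2, and put

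$$L=\big\lceil(C_0M/\delta_0^2)^{1/\eta}\big\rceil,\qquad B=\big((1+\delta_0)A\big)^{\otimes L}.$$

The layer $B$ has TT rank at most three and polynomial size. Its number $c'$ of channels satisfies $\log c'\le C_0ML$. If the formula is satisfiable, then $\|B\|>1$. Otherwise,

$$\|B\|\le(1-\delta_0^2)^L\le2^{-\delta_0^2L}\le2^{-(\log c')^{1-\eta}}.$$

Given a covering parameterization, the formula is thus unsatisfiable exactly when some string of polynomial length maps to the matrix $B$. Equality of two rational TT matrices can be checked in polynomial time, by computing the squared Frobenius norm of their difference as in Sec. C.1 with $t=1$. Hence unsatisfiability lies in NP, and NP = coNP. $\square$
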